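# A Counting Proof of Global Convergence for Random Coordinate Minimization with Eventual Transverse Directions

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we give a short proof of a theorem of Calafiore, Novara and Possieri on random coordinate minimization with eventual transverse directions. The theorem states that the set of global solutions of a polynomial optimization problem is asymptotically stable in probability for this method. It assumes that this set is nonempty, that its neighborhoods meet the feasible set in positive measure, and that either the feasible set is compact or the objective is radially unbounded on it. Under the same assumptions, we replace stochastic Lyapunov theory by a count of successes in independent coin tosses. The count also gives a geometric bound on the failure probability and almost sure convergence.**

## I. Introduction

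Many questions in control analysis and design amount to minimizing a polynomial under polynomial constraints. Although such problems are hard in general, their restrictions to a line can be solved by univariate root finding. This has motivated methods that combine line minimizations along coordinate directions and along random *transverse* directions [1], [2], [3]. The method of [1] allows a transverse step only when no coordinate offers a decrease larger than a threshold $\omega$.

The main result of that work, [1, Thm. 1], is the asymptotic stability in probability of the set of global minimizers, under the assumptions recalled in the abstract. Its proof imports a regularity lemma from [2], extends the objective to a smooth Lyapunov function, and bounds this function by class $\mathcal K_\infty$ functions. It then obtains a positive definite decrement from an integral over the sphere, and concludes with a Lyapunov theorem for stochastic hybrid inclusions [4].

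The objective of this paper is to prove the same theorem without these tools. We define a notion of *successful* step such that the successes are independent trials with a fixed probability. A successful coordinate step lowers the objective by at least $\omega$, which can happen only a bounded number of times. A successful transverse step lands in the target sublevel set, which is never left afterwards. Hence, it suffices to wait for a fixed number of successes.

Both ingredients have precedents. Convergence of monotone random search by sampling a near-optimal set of positive measure is classical [5], and comparing a line search with a random point of a large ball goes back, to our knowledge, to Gaviano [6]. Pairing a deterministic count with a Chernoff bound is used for direct search in [7]. Global minimization over random subspaces is analyzed in [8] through conic integral geometry, and in [9] through a gap parameter that is assumed positive. Differently from the methods in [8], [9], the one considered here may be unable to take a transverse step from its current state. Our contribution is a single success event that covers both kinds of steps and reduces [1, Thm. 1] to a binomial tail. No result of the cited papers is used in the proof.

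## II. Problem statement

### A. Notation

The symbols $\mathbb B$, $\mathbb B^o$ and $\mathbb S$ stand for the closed unit ball, the open unit ball and the unit sphere of $\mathbb R^n$, and $\mathbb V\doteq\{\mathbf v_1,\dots,\mathbf v_n\}$ is the standard basis. We write $\mathrm{vol}$ for Lebesgue measure and $\mathrm{Uni}(\mathcal C)$ for the uniform distribution on $\mathcal C$. The notation $f\in\mathrm{ru}(\Omega)$ means that $f(\mathbf x)\to+\infty$ as $\|\mathbf x\|_2\to\infty$ within $\Omega$.

### B. Problem statement

Given polynomials $f,h_1,\dots,h_m$, consider the polynomial minimization problem (briefly, PMP)

$$
f^\star\doteq\min_{\mathbf x\in\Omega}f(\mathbf x),\qquad \Omega\doteq\{\mathbf x\in\mathbb R^n: h_j(\mathbf x)\leqslant0,\ j=1,\dots,m\}. \tag{1}
$$

Let $\mathcal A$ be its set of solutions. When $\mathcal A\neq\emptyset$, define

$$
\mathcal L_c\doteq\{\mathbf x\in\Omega: f(\mathbf x)\leqslant f^\star+c\},\qquad c\geqslant0,
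$$

so that $\mathcal A=\mathcal L_0$.

## III. Convergence of coordinate descent with eventual transverse directions

We first recall the method of [1]. For $\mathbf x\in\Omega$ and $\mathbf s\in\mathbb S$, let $G(\mathbf x,\mathbf s)$ be the set of minimizers of $f$ on $\Omega\cap(\mathbf x+\mathbb R\mathbf s)$. Fix $\omega>0$. Let $\mathcal J_1$ be the set of $\mathbf x\in\Omega$ such that $f(\mathbf y)\leqslant f(\mathbf x)-\omega$ for some $\mathbf y\in\Omega$ on a coordinate line through $\mathbf x$. Let $\mathcal J_2$ be the set of $\mathbf x\in\Omega$ such that $f(\mathbf y)\geqslant f(\mathbf x)-\omega$ for every $\mathbf y\in\Omega$ on those lines. The method is the difference inclusion

$$
\mathbf x^{k+1}\in G(\mathbf x^k,\mathbf s_1^k),\qquad \mathbf x^k\in\mathcal J_1, \tag{2a}
$$

$$
\mathbf x^{k+1}\in G(\mathbf x^k,\mathbf s_2^k),\qquad \mathbf x^k\in\mathcal J_2, \tag{2b}
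$$

where the directions $\mathbf s_1^k\sim\mathrm{Uni}(\mathbb V)$ and $\mathbf s_2^k\sim\mathrm{Uni}(\mathbb S)$ are all independent.

As usual, solutions cannot anticipate future directions. Precisely, a *random solution* from $\mathbf x^0\in\Omega$ satisfies (2a) or (2b) at each step and is adapted to a filtration $\{\mathcal F_k\}$ for which $(\mathbf s_1^k,\mathbf s_2^k)$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. The choice among minimizers, and the choice between (2a) and (2b) on $\mathcal J_1\cap\mathcal J_2$, are otherwise arbitrary. They may depend on the past and on both current directions.

The following lemma collects the deterministic facts that we need.

**Lemma 1.** *Suppose that $\mathcal A\ne\emptyset$, and that $\Omega$ is compact or $f\in\mathrm{ru}(\Omega)$. Then:*

*(a) each $\mathcal L_c$ is compact, and a solution of (2) that enters it never leaves it;*

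*(b) for each $\eta>0$, one has $(\mathcal A+\delta\mathbb B)\cap\Omega\subset\mathcal L_\eta$ for all small $\delta>0$;*

*(c) for each $\varepsilon>0$, one has $\mathcal L_\eta\subset\mathcal A+\varepsilon\mathbb B^o$ for some $\eta>0$.*

*Proof.* (a) The set $\mathcal L_c$ is closed, and it is bounded under either assumption. Each search line contains the current point, so $f(\mathbf x^k)$ is nonincreasing.

(b) The compact set $\mathcal A$ lies in the open set $\{f<f^\star+\eta\}$.

(c) The compact sets $\mathcal L_\eta\setminus(\mathcal A+\varepsilon\mathbb B^o)$, $\eta>0$, are nested and have empty intersection, so one of them is empty. □

As in [1], the set $\mathcal A$ is *stable in probability* if, for all $\varepsilon,\sigma>0$, there is $\delta>0$ such that every random solution from $(\mathcal A+\delta\mathbb B)\cap\Omega$ satisfies

$$
\mathbb P(\mathbf x^k\in\mathcal A+\varepsilon\mathbb B^o\ \text{ for all }k\geqslant0)\geqslant1-\sigma. \tag{3}
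$$

It is *attractive in probability* if, for all $\varepsilon,\sigma,\Delta>0$, there is $K$ such that every random solution from $(\mathcal A+\Delta\mathbb B)\cap\Omega$ satisfies

$$
\mathbb P(\mathbf x^k\in\mathcal A+\varepsilon\mathbb B^o\ \text{ for all }k\geqslant K)\geqslant1-\sigma. \tag{4}
$$

It is *asymptotically stable in probability* if both properties hold. The first assertion of the next theorem is [1, Thm. 1].

**Theorem 1.** *Under the assumptions of Lemma 1, suppose that $(\mathcal A+\nu\mathbb B)\cap\Omega$ has positive measure for all small $\nu>0$. Then $\mathcal A$ is asymptotically stable in probability for (2).*

*Moreover, let $0<\eta\leqslant M$, let $d$ be the diameter of $\mathcal L_M$, and let*

$$
q\doteq\frac{\mathrm{vol}(\mathcal L_\eta)}{n\,\mathrm{vol}(d\,\mathbb B)}.
$$

*Then $q>0$, and every random solution from $\mathcal L_M$ satisfies, for each $K\in\mathbb N$,*

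$$
\mathbb P(\mathbf x^k\in\mathcal L_\eta\ \text{ for all }k\geqslant K)\geqslant1-2^{M/\omega}\left(1-\frac q2\right)^K. \tag{5}
$$

*Proof.* We begin with (5). By Lemma 1(b) and the measure assumption, $q>0$. By Lemma 1(a), the solution stays in $\mathcal L_M$.

For $\mathbf x\in\mathcal L_M$, let $\mathbf v(\mathbf x)$ be the first $\mathbf v_i$ along which line minimization from $\mathbf x$ lowers $f$ by at least $\omega$, or $\mathbf v_1$ if there is none. This map is Borel, because the points at which $\mathbf v_i$ qualifies form a projection of the compact set

$$
\{(\mathbf x,\mathbf y)\in\mathcal L_M\times\mathcal L_M:\ \mathbf y-\mathbf x\in\mathbb R\mathbf v_i,\ f(\mathbf y)\leqslant f(\mathbf x)-\omega\}.
$$

Adjoin to the probability space i.i.d. radii $r^k$, independent of everything else, with $\mathbb P(r^k\leqslant t)=(t/d)^n$ for $t\in[0,d]$. Then $r^k\mathbf s_2^k\sim\mathrm{Uni}(d\,\mathbb B)$. Call step $k$ *successful* if

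$$
\mathbf s_1^k=\mathbf v(\mathbf x^k)\qquad\text{and}\qquad \mathbf x^k+r^k\mathbf s_2^k\in\mathcal L_\eta .
$$

Condition on $\mathcal F_k$ and the earlier radii, which determine $\mathbf x^k$ and all earlier successes. The two requirements are then independent. The first has probability $1/n$, and the second has probability $\mathrm{vol}(\mathcal L_\eta)/\mathrm{vol}(d\,\mathbb B)$, since $\mathcal L_\eta\subset\mathbf x^k+d\,\mathbb B$. Thus each step succeeds with probability exactly $q$ whatever the past, and the number $N$ of successes among steps $0,\dots,K-1$ is binomial with parameters $K$ and $q$.

A successful step that obeys (2a) starts in $\mathcal J_1$ and follows $\mathbf v(\mathbf x^k)$, so it lowers $f$ by at least $\omega$. Since $f$ never increases and can drop by at most $M$ in total, there are at most $M/\omega$ such steps. A successful step that obeys (2b) minimizes $f$ along a line that meets $\mathcal L_\eta$, so it ends in $\mathcal L_\eta$. Therefore, $N>M/\omega$ implies $\mathbf x^k\in\mathcal L_\eta$ for all $k\geqslant K$. Markov's inequality now gives (5):

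$$
\mathbb P(N\leqslant M/\omega)\leqslant2^{M/\omega}\,\mathbb E[2^{-N}]=2^{M/\omega}(1-q/2)^K .
$$

Finally, given $\varepsilon$, take $\eta$ from Lemma 1(c) and then $\delta$ from Lemma 1(b). By Lemma 1(a), the event in (3) has probability one. Given also $\Delta$, take $M\geqslant\eta$ such that $\mathcal L_M$ contains the compact set $(\mathcal A+\Delta\mathbb B)\cap\Omega$. The right-hand side of (5) depends neither on $\mathbf x^0$ nor on the solution, and it tends to $1$ as $K\to\infty$. This proves (4). □

The following corollary strengthens [1, Cor. 1], which concerns only the first exit from $\mathcal J_1$.

**Corollary 1.** *Under the assumptions of Theorem 1, every random solution converges to $\mathcal A$ almost surely. Furthermore, if $0<\eta\leqslant M$, $\sigma\in(0,1)$, $\mathbf x^0\in\mathcal L_M$ and*

$$
K\geqslant\frac2q\left(\frac M\omega+\ln\frac1\sigma\right), \tag{6}
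$$

*then, with probability at least $1-\sigma$, all iterates with $k\geqslant K$ lie in $\mathcal L_\eta$. If $\eta<\omega$, these iterates lie outside $\mathcal J_1$.*

*Proof.* Letting $K\to\infty$ in (5) shows that, almost surely, the solution eventually stays in $\mathcal L_{1/j}$ for each integer $j\geqslant1$. Convergence follows from Lemma 1(c). Condition (6) gives $2^{M/\omega}(1-q/2)^K\leqslant e^{M/\omega-qK/2}\leqslant\sigma$. Lastly, $f\geqslant f^\star+\omega$ on $\mathcal J_1$. □

## IV. Implementation notes

The following two observations are not needed for the proof above.

First, under the assumptions of Lemma 1, random solutions exist from every feasible point and cannot terminate. Indeed, $\mathcal J_1\cup\mathcal J_2=\Omega$, and $G(\mathbf x,\mathbf s)$ is nonempty and compact by Lemma 1(a). One may use (2a) whenever $\mathbf x\in\mathcal J_1$, and select the minimizer $\mathbf x+\lambda\mathbf s$ with the least $\lambda$. These rules are defined by first-order formulas over the reals, so they are semialgebraic by the Tarski–Seidenberg theorem, and hence Borel.

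Second, an implementation normally chooses between (2a) and (2b) first and then draws a single direction. This case is covered by Theorem 1, since the unused direction can be supplied by a fresh independent draw without altering the trajectory. For the same reason, independence between $\mathbf s_1^k$ and $\mathbf s_2^k$ is immaterial whenever the choice is made before the draw.

## V. Example

In this section, we evaluate (6) on a small PMP, which also shows why it is useful to avoid regularity conditions on $G$. Let $n=2$, $\omega=2$, $f(\mathbf x)=x_1$, and take the single constraint

$$
\big((x_1-4)^2+x_2^2-1\big)\big(x_1^2+(x_2+1)^2-1\big)\leqslant0 .
$$

The feasible set is the union of the disjoint closed unit disks centered at $(4,0)$ and $(0,-1)$. Thus $\mathcal A=\{(-1,-1)\}$, and the assumptions of Theorem 1 hold.

Take $M=6$ and $\eta=1$. Then $\mathcal L_M=\Omega$, $d=2+\sqrt{17}$, and $\mathcal L_\eta$ is a half disk, so $q=1/(4d^2)>1/150$. By (6), from any feasible point, $300\,(3+\ln(1/\sigma))$ steps suffice to reach $\mathcal L_\eta$ with probability at least $1-\sigma$.

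For $t\in(0,1)$, the horizontal line through $(4,t)$ misses the second disk, whereas for $t=0$ it touches that disk at the origin. Hence,

$$
G((4,t),\mathbf v_1)=\{(4-\sqrt{1-t^2},\,t)\},\qquad G((4,0),\mathbf v_1)=\{(0,0)\}.
$$

Letting $t\downarrow0$ shows that the graph of $G(\cdot,\mathbf v_1)$ is not closed. Neither is $\mathcal J_2$, which contains $(4,t)$ for $t\in(0,1)$ but not $(4,0)$. Both closedness properties are asserted in [1, Sec. III and Lem. 1] in order to apply Lyapunov theory, and the example shows that they can fail. The proof in Section III uses neither, so the conclusion of [1, Thm. 1] holds as stated.

## VI. Conclusions

In this paper, the stability theorem of [1] has been proved under its original assumptions, using compactness of sublevel sets and a binomial tail bound. The attractivity obtained is uniform over bounded sets of initial conditions and over all random solutions. The argument also yields almost sure convergence and the iteration bound (6). Since $q$ may be exponentially small in $n$, this bound does not imply polynomial complexity.
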